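# Explicit Causal Compressed Sensing and Constant-Alphabet Tree Codes with Polynomial-Time Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract:** A real-time sensor has to compress its samples as they arrive, and the receiver then faces an exponentially large tree of possible signal histories. We give explicit encoders for which the true history can be found in polynomial time. Block encodings of all dyadic lengths are superposed on a constant number of channels, and we show that they can be cancelled in an order that does not depend on the signal. First, for every sampling rate $\alpha\in(0,1)$, we construct a causal sensing matrix with the following property for some $\rho(\alpha)>0$. A sample is recovered, with noise amplification polynomial in the elapsed time, if every interval that contains it and ends at the present time has at most a fraction $\rho$ of significant entries. Second, for every $\delta<1$, we construct binary-input tree codes of distance $\delta$ over an alphabet whose size depends only on $\delta$. Encoding takes deterministic polynomial time, and so does decoding from a fraction $1/10$ of adversarial errors in the same interval sense. This solves the explicit construction problem for tree codes raised by Schulman in 1993. The constants are large and the results are asymptotic.

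**Keywords:** compressed sensing; sparse signal recovery; real-time reconstruction; tree codes; successive cancellation

## 1. Introduction

Compressed sensing suits wearable sensors because it moves most of the computation from the sensor to the receiver. Lee, Kim and Choi [1] studied this setting for the electrocardiogram (ECG). They sought a cheap encoder, an exact recovery guarantee and a tree search fast enough for real-time use. Their method compresses a window of fixed length with a random matrix and prunes a tree of candidate supports.

A fixed window forces a compromise. A long window delays every sample, while a short one is overloaded by a burst of nonzero entries. It would be better for the encoder to run continuously, with the delay adapting to the signal. The following notion describes when a sample should then be recoverable. All intervals in this paper consist of integers.

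**Definition 1.** Let $1\le a\le n$. A set $S$ of positive integers is *$\rho$-sparse for $(a,n)$* if
$$|S\cap[j,n]|\le\rho\,(n-j+1)\qquad\text{for all }1\le j\le a .$$
It is *$\rho$-sparse at $n$* if it is $\rho$-sparse for $(n,n)$.

When the support is $\rho$-sparse for $(a,n)$, we want the first $a$ samples to be available at time $n$. The encoder must be *causal*, meaning that its output at time $\tau$ depends only on the input up to time $\tau$. Streaming methods for compressed sensing were developed in [2,3]. The difficulty here is that one explicit causal matrix must handle intervals of all lengths at a fixed sampling rate.

The finite-alphabet form of this difficulty is a long-standing problem.

**Definition 2.** A causal map $\mathcal C:\{0,1\}^n\to\Sigma^n$ is a *tree code of depth $n$ and distance $\delta$* if the following holds. Whenever $u$ and $u'$ first differ at $a$, the words $\mathcal C(u)$ and $\mathcal C(u')$ differ in at least $\delta(b-a+1)$ positions of $[a,b]$, for every $b\in[a,n]$.

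Schulman [4] proved that tree codes of any distance $\delta<1$ exist over an alphabet of constant size, and he left their efficient construction open. Evans, Klugerman and Schulman [5] obtained an alphabet of size $n^{O(1)}$. Braverman [6] obtained a constant alphabet in subexponential time. Cohen, Haeupler and Schulman [7] reached alphabet size $(\log n)^{O(1)}$ in polynomial time. The best previous bounds known to us are due to Ben Yaacov, Cohen and Yankovitz [8]: alphabet size $(\log n)^{O(\sqrt\delta)}$, or a constant alphabet with distance $\Omega((\log\log n)^{-2})$. Cohen, Schulman and Srivastava [9] identified a property of the known constructions that prevents constant rate. On the decoding side, Narayanan and Weidner [10] corrected about $n^{3/4}$ errors in the codes of [7], and they suggested an approach through compressed sensing.

We treat the real and finite-alphabet problems by one construction. Theorem 2 gives an explicit causal matrix of any sampling rate $\alpha$ and a polynomial-time decoder with polynomial noise amplification, for supports that are $\rho(\alpha)$-sparse in the sense of Definition 1. Theorems 3 and 4 give constant-alphabet tree codes of any fixed distance $\delta<1$ with deterministic polynomial-time encoding. They can be decoded in deterministic polynomial time when the error set is $1/10$-sparse in the same sense.

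Several ingredients are known. Encoding every dyadic block is the idea of [5], where each of the $\log n$ scales has its own channel. Adding shifted streams and peeling them apart is the idea of ZigZag decoding [11,12]. Grouping bits into frames and protecting short lags separately follows [7]. The new step is to let all scales share a constant number of channels, with longer blocks dominating shorter ones. The resulting system is triangular when it is ordered relative to a suitable end time.

Section 2 describes the encoder and decoder for real signals. Section 3 proves the recovery bounds and constructs the tree codes. Section 4 discusses the limitations, and Section 5 concludes.

## 2. Superposition-Based Causal Reconstruction

For $k,i\ge0$, the *block* of *scale* $k$ and index $i$ is
$$I(k,i)=[\,i2^k+1,\ (i+1)2^k\,].$$
We write $w_k(\tau)$ for the index of the scale-$k$ block that contains $\tau$. Logarithms are to base two.

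### 2.1. Compression

Fix a sampling rate $\alpha\in(0,1)$ and a power of two $P\ge7/\alpha$. For $k\ge k_0$, we use a binary matrix $\mathbf W_k$ of size $(2^k/P)\times2^k$ with $D$ ones in each column. These matrices and the constants $k_0$ and $D$ are specified in Lemma 1. Let $\Lambda=2^g\ge192D$, with $g$ an integer.

At every time $\tau$ divisible by $P$, the sensor outputs one measurement on each of seven channels $c\in\{0,\dots,6\}$:
$$y_{\tau,c}=\sum_{\substack{k\ge k_0\\ k\equiv c\ (\mathrm{mod}\ 7)}}\Lambda^k\Big[\mathbf W_k\,\mathbf x_{I(k,\,w_k(\tau)-2)}\Big]_{(\tau-w_k(\tau)2^k)/P}+v_{\tau,c}.\tag{1}$$
Terms with $w_k(\tau)<2$ are omitted, and $\mathbf v$ is noise. Thus, the sketch of the block $I(k,i)$ is sent during $I(k,i+2)$ with gain $\Lambda^k$.

We write (1) as $\mathbf y=\mathbf A\mathbf x+\mathbf v$. The matrix $\mathbf A$ is causal, and it has at most $\alpha n$ rows up to time $n$. Sample $j$ enters the scale-$k$ term at time $\tau$ only if $2^k<\tau-j<3\cdot2^k$. Hence, each entry of $\mathbf A$ is zero or a power of two. Up to time $n$, each column has at most $D\log n$ nonzero entries, and
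$$\|\mathbf A\mathbf x\|_1\le D\sum_{2^k<n}\Lambda^k\|\mathbf x\|_1\le2Dn^g\|\mathbf x\|_1 .\tag{2}$$

### 2.2. Reconstruction via Successive Cancellation

The decoder computes one candidate for each possible end time $b$, which we call the *horizon*. Let $q=2^h\ge8$, with $h$ an integer. For a position $j\le b$, define its *lag* and its *scale* by
$$L_j=b-j+1,\qquad k_j=\lfloor\log(L_j/q)\rfloor .\tag{3}$$
For real signals, we take $q=8$.

Position $j$ is estimated from the sketch of the scale-$k_j$ block that contains it. The other scales on the same channel are first subtracted, using the current estimate. This step is repeated $t$ times, and the candidates are then combined by a median. Table 1 gives the procedure.

**Table 1.** The reconstruction algorithm.

> **Input:** the measurements up to time $n$ and an iteration count $t$.
>
> 1. For each horizon $b\in[1,n]$, set $\mathbf z=\mathbf 0\in\mathbb R^b$ and $J_k=\{j\le b:k_j=k\}$. Repeat Steps 2 and 3 $t$ times, and call the result $\mathbf z^{(b)}$.
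> 2. For each $k\ge k_0$ and each block $I=I(k,i)$ that meets $J_k$:
>    - Take the measurements on channel $k\bmod7$ during $I(k,i+2)$.
>    - Subtract the terms of (1) of all scales other than $k$, evaluated at $\mathbf z$. Divide by $\Lambda^k$ to obtain $\tilde{\mathbf y}_I$.
>    - Find $\mathbf f\in\mathbb R^I$ minimizing $\|\mathbf f\|_1+3\|\mathbf W_k\mathbf f-\tilde{\mathbf y}_I\|_1$.
>    - Set $z^+_j=f_j$ for $j\in I\cap J_k$.
> 3. Set $z_j^+=0$ wherever $k_j<k_0$, and replace $\mathbf z$ by $\mathbf z^+$.
>
> **Output:** $\hat x_j=\operatorname{median}\{z^{(b)}_j:j\le b\le n\}$ for $1\le j\le n$.

## 3. Recovery Bounds

We first collect the facts needed for a single block.

**Lemma 1** (Lossless expanders [13–15])**.** *For every power of two $P$, there are $\eta>0$ and positive integers $D,k_0$, with $2^{k_0}\ge P$, such that the following holds. For each $k\ge k_0$, one can construct in deterministic time $2^{O(k)}$ a binary $(2^k/P)\times2^k$ matrix $\mathbf W_k$ with $D$ ones per column such that*
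$$\|\mathbf e_T\|_1\le\tfrac13\|\mathbf e_{T^c}\|_1+2\|\mathbf W_k\mathbf e\|_1\tag{4}$$
*for all $\mathbf e$ and all $T$ with $|T|\le\eta2^k$.*

Indeed, [13] constructs bipartite graphs of any constant imbalance and constant left degree $D$ in which every set of $s\le2\eta2^k$ left vertices has at least $0.9Ds$ neighbors. Their adjacency matrices satisfy (4) by Theorem 13.11 of [15], which goes back to [14].

**Lemma 2.** *Let $\mathbf s$ have at most $\eta2^k$ nonzero entries, and let $\tilde{\mathbf y}=\mathbf W_k\mathbf s+\boldsymbol\xi$. Every minimizer $\mathbf f$ of $\|\mathbf f\|_1+3\|\mathbf W_k\mathbf f-\tilde{\mathbf y}\|_1$ satisfies $\|\mathbf f-\mathbf s\|_1\le12\|\boldsymbol\xi\|_1$.*

**Proof of Lemma 2.** See Appendix A. $\square$

The next lemma controls the interference between scales.

**Lemma 3.** *Fix a horizon $b$ and $q=2^h\ge8$. Let $k=k_j\ge0$ and $j\in I(k,i)$, and put*
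$$U_j=\big[\,(i+2)2^k+1,\ (\lfloor b/2^k\rfloor-1)2^k\,\big].$$

1. *We have $U_j=I(k,i+2)\cup\dots\cup I(k,i+d_j)$ for some $2\le d_j\le2q$. Moreover, $U_j\subset[j,b]$ and $|U_j|\ge(1-4/q)L_j$.*
2. *If $\tau\in U_j$ and $j'\in I(k',w_{k'}(\tau)-d)$ for some $k'\ge0$ and $d\ge2$, then*
$$k_{j'}\ge\max(k,k')-h.\tag{5}$$

**Proof of Lemma 3.** By (3), we have $q2^k\le L_j<2q2^k$. Since $L_j\le b-i2^k$,
$$|U_j|=(\lfloor b/2^k\rfloor-i-3)2^k>L_j-4\cdot2^k\ge(1-4/q)L_j>0 .$$
Also $b<(i+1+2q)2^k$, so $d_j=\lfloor b/2^k\rfloor-i-2\le2q$. This proves the first part.

For the second part, $\tau\in U_j$ gives $b-\tau\ge2^k$, and $d\ge2$ gives $\tau-j'>2^{k'}$. Hence $L_{j'}>2^{\max(k,k')}$, which implies (5). $\square$

The decoder does not know at which horizons the support is sparse. The following lemma shows that most of them qualify.

**Lemma 4.** *Let $0<\rho<\beta$. If $S$ is $\rho$-sparse for $(a,n)$, then it is $\beta$-sparse at all but at most $(\rho/\beta)(n-a+1)$ of the times $b\in[a,n]$.*

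**Proof of Lemma 4.** See Appendix B. $\square$

### 3.1. Reconstruction from Noisy Measurements

In this subsection, $q=8$ and $h=3$. Put
$$\beta=\min\{\eta/17,\ 2^{-k_0-3}\},\qquad\rho=\beta/3 .$$

**Theorem 1** (Recovery at one horizon)**.** *Let $\mathbf y=\mathbf A\mathbf s+\mathbf v'$ be the measurements up to time $n$. If the support of $\mathbf s$ is $\beta$-sparse at $b\le n$, then*
$$\max_{j\le b}|z_j^{(b)}-s_j|\le24\,n^g\|\mathbf v'\|_1+2^{-t}n^{2g}\|\mathbf s\|_1 .$$

**Proof of Theorem 1.** If $k_j<k_0$, then $\beta L_j<1$, so $s_j=0$. Every iterate is therefore correct at these positions. For an iterate $\mathbf z$, let $\mathbf e=\mathbf s_{[1,b]}-\mathbf z$ and
$$E(\mathbf z)=\max_{k\ge k_0}\Lambda^{2k}\|\mathbf e_{J_k}\|_1 .$$
Summing a geometric series gives, for every integer $\kappa$,
$$\sum_{j':\,k_{j'}\ge\kappa}|e_{j'}|\le2\Lambda^{-2\kappa}E(\mathbf z).\tag{6}$$

Fix $k\ge k_0$ with $J_k\ne\emptyset$, and let $I=I(k,i)$ contain some $j\in J_k$. The interval $[i2^k+1,b]$ has length less than $17\cdot2^k$. Hence $\mathbf s_I$ has at most $\eta2^k$ nonzero entries. Write
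$$\tilde{\mathbf y}_I=\mathbf W_k\mathbf s_I+\boldsymbol\xi_I .$$
Then $\Lambda^k\boldsymbol\xi_I$ is the noise during $I(k,i+2)$ plus the terms of (1) of scales $k'\ne k$ with $k'\equiv k\pmod 7$, evaluated at $\mathbf e$.

By Lemma 3, we have $I(k,i+2)\subset U_j$. Every position $j'$ that occurs in the term of scale $k'$ therefore satisfies $k_{j'}\ge\max(k,k')-3$. Distinct blocks $I$ of scale $k$ use disjoint measurements, and each position occurs in at most $D$ measurements at scale $k'$. Summing over the blocks that meet $J_k$ and applying (6), we obtain
$$\Lambda^k\sum_I\|\boldsymbol\xi_I\|_1\le\|\mathbf v'\|_1+2D\,E(\mathbf z)\sum_{k'}\Lambda^{k'-2\max(k,k')+6}.$$
We now use Lemma 2, the bound $\Lambda^k\le n^g$ and the identity $k+k'-2\max(k,k')=-|k-k'|$. They give
$$\Lambda^{2k}\|(\mathbf s-\mathbf z^+)_{J_k}\|_1\le12\,n^g\|\mathbf v'\|_1+24D\,E(\mathbf z)\sum_{k'}\Lambda^{6-|k-k'|}.$$
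Since $|k-k'|$ is a positive multiple of seven, the last sum is at most $4/\Lambda$. As $\Lambda\ge192D$, it follows that
$$E(\mathbf z^+)\le12\,n^g\|\mathbf v'\|_1+\tfrac12E(\mathbf z).$$
Finally, $E(\mathbf 0)\le n^{2g}\|\mathbf s\|_1$ and $|e_j|\le E(\mathbf z)$. Iterating $t$ times proves the theorem. $\square$

**Theorem 2** (Explicit causal compressed sensing)**.** *For every $\alpha\in(0,1)$, there are constants $\rho,C,\gamma>0$ with the following properties. The causal matrix $\mathbf A$ has at most $\alpha n$ rows up to any time $n$, and these rows can be constructed in deterministic time polynomial in $n$. For all $\mathbf x\in\mathbb R^n$, all $\mathbf v$ and every $S\subset[1,n]$ that is $\rho$-sparse for $(a,n)$, the output of Table 1 satisfies*
$$\max_{j\le a}|\hat x_j-x_j|\le Cn^\gamma\big(\|\mathbf x_{S^c}\|_1+\|\mathbf v\|_1+2^{-t}\|\mathbf x\|_1\big).\tag{7}$$
*The decoder is not given $S$, $a$ or the noise level. For rational $\mathbf y$, its running time is polynomial in $n$, $t$ and the bit length of $\mathbf y$.*

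**Proof of Theorem 2.** The statements about the rows follow from Section 2.1 and Lemma 1. Put $\mathbf s=\mathbf x_S$ and $\mathbf v'=\mathbf v+\mathbf A\mathbf x_{S^c}$. By (2),
$$\|\mathbf v'\|_1\le\|\mathbf v\|_1+2Dn^g\|\mathbf x_{S^c}\|_1 .$$
Let $j\le a$. Then $S$ is $\rho$-sparse for $(j,n)$, so Lemma 4 shows that it is $\beta$-sparse at two thirds or more of the horizons $b\in[j,n]$. At these horizons, Theorem 1 bounds $|z^{(b)}_j-x_j|$ by the right side of (7), with $C=49D$ and $\gamma=2g$. The median obeys the same bound.

The algorithm solves $O(tn\log n)$ linear programs, each of size $O(n)$ and with constraint coefficients in $\{0,\pm1\}$. We take basic optimal solutions. Each solve then multiplies a common denominator of the data by an integer with $O(n\log n)$ bits. Since $\|\mathbf f\|_1\le3\|\tilde{\mathbf y}_I\|_1$, magnitudes grow by at most a polynomial factor per iteration. All bit lengths thus remain polynomial. $\square$

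### 3.2. Exact Recovery from Corrupted Measurements

We now replace real numbers by rows of bits, addition by exclusive or, and the gain $\Lambda^k$ by a shift of $k$ rows. The contraction in Theorem 1 then becomes exact back substitution. We need two standard codes.

**Lemma 5** (Concatenated codes [16])**.** *For every $\varepsilon\in(0,1)$, there is a constant $c_0$ such that, for every $m$, there is a map $G_m:\{0,1\}^m\to(\{0,1\}^{c_0})^m$ of minimum distance at least $(1-\varepsilon)m$. Encoding, and correcting fewer than $(1-\varepsilon)m/2$ symbol errors, take deterministic time polynomial in $m$.*

**Lemma 6** (Short tree codes [4])**.** *For every $\varepsilon\in(0,1)$ and every $m$, a tree code of depth $m$ and distance $1-\varepsilon$ over $\{0,1\}^{\lceil3/\varepsilon\rceil}$ can be found in deterministic time $2^{O(m/\varepsilon)}$.*

**Proof of Lemmas 5 and 6.** See Appendix C. $\square$

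Fix $\delta\in(0,1)$ and a depth $n\ge2$. Choose
$$\varepsilon=\min\Big\{\frac1{100},\frac{1-\delta}{10}\Big\},\qquad q=2^h\ge\frac4\varepsilon,\qquad\Delta=2h+1,\qquad\ell=\lceil\log n\rceil,$$
with $h$ as small as possible. We call the $n$ time steps *slots*. Where needed, the message $u$ is padded with zeros and the output is truncated to $n$ slots. Each output symbol has a short part and a long part.

**The short part.** Let $m=q\ell$. For every $i\ge0$, encode the bits of the *segment* $[im+1,(i+2)m]$ by the depth-$2m$ code of Lemma 6. Each slot lies in at most two segments and carries the symbols of both.

**The long part.** Divide the slots into *frames* of $\ell$ slots, and put
$$x_j(r)=u_{(j-1)\ell+r},\qquad1\le r\le\ell .$$
We call $r$ the *row*. In the long part, the blocks $I(k,i)$ are sets of frames. Row $r$ of the block $I(k,i)$ has the codeword
$$Z_{k,i,r}=G_{2^k}\big((x_j(r))_{j\in I(k,i)}\big).$$
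We set $Z_{k,i,r}=0$ if $i<0$ or $r\notin[1,\ell]$. For each frame $\tau$, form the array
$$Y_\tau[c,d,p]=\bigoplus_{\substack{k\ge0\\k\equiv c\ (\mathrm{mod}\ \Delta)}}Z_{k,\;w_k(\tau)-d,\;p+k}\big(\tau-w_k(\tau)2^k\big),\tag{8}$$
where $0\le c<\Delta$, $2\le d\le2q$ and $-\ell<p\le\ell$. Only scales $k<\ell$ contribute. Thus, $Z_{k,i,r}$ is sent once during each of the blocks $I(k,i+2),\dots,I(k,i+2q)$, in the shifted row $p=r-k$.

The array $Y_\tau$ depends only on earlier frames. It has at most $c_1\ell$ bits, where $c_1=4q\Delta c_0$. We encode it by $c_1$ parallel copies of $G_\ell$ and send the resulting $\ell$ symbols during frame $\tau$. We call this the *frame code*. Its distance is at least $(1-\varepsilon)\ell$.

This defines a causal map $\mathcal C$ whose alphabet depends only on $\delta$. Since $m=O_\delta(\log n)$, both parts can be constructed and evaluated in deterministic time $n^{O_\delta(1)}$.

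For the analysis, fix a slot $b$, and let $B=\lfloor b/\ell\rfloor$. We apply (3) and Lemma 3 to frames, with horizon $B$. A frame $j\le B$ is *old* if $L_j\ge q$. All message bits up to slot $b$ that are not in old frames are *recent*. We use two observations.

- **(3-1)** The recent bits lie in $[b-m+1,b]$. They therefore lie in a single segment that contains $b$, namely the one with $i=\max\{0,\lceil b/m\rceil-2\}$.
- **(3-2)** For an old frame $j$, the slot interval $V_j=[(j-1)\ell+1,b]$ satisfies $|V_j|\le(L_j+1)\ell\le(1+\varepsilon)L_j\ell$. Also, $|U_j|\ge(1-\varepsilon)L_j$.

For an old frame $j$, define the *score* of the bit $x_j(r)$ by
$$\sigma(j,r)=r-2k_j .$$

**Lemma 7** (Triangular order)**.** *Let $j$ be old, $k=k_j$, $j\in I(k,i)$ and $1\le r\le\ell$. For $2\le d\le d_j$ and $\tau\in I(k,i+d)$, we have*
$$Y_\tau[k\bmod\Delta,\ d,\ r-k]=Z_{k,i,r}\big(\tau-(i+d)2^k\big)\oplus F_\tau ,\tag{9}$$
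*where $F_\tau$ depends only on recent bits and on old bits of score less than $\sigma(j,r)$.*

**Proof of Lemma 7.** The first term on the right of (9) is the term of scale $k$ in (8). Every other term has a scale $k'$ with $|k-k'|\ge\Delta$. It depends only on the bits $x_{j'}(r')$ with $r'=r-k+k'$ and $j'\in I(k',w_{k'}(\tau)-d)$. If $j'$ is old, then (5) gives
$$\begin{aligned}\sigma(j',r')&\le r-k+k'-2\max(k,k')+2h\\&=\sigma(j,r)-|k-k'|+2h\\&\le\sigma(j,r)-1 .\end{aligned}$$
This proves the lemma. $\square$

**Theorem 3** (Explicit tree codes)**.** *For every $\delta\in(0,1)$ and $n\ge2$, the map $\mathcal C$ is a tree code of depth $n$ and distance $\delta$. Its alphabet depends only on $\delta$, and it is computable in deterministic time $n^{O_\delta(1)}$.*

**Proof of Theorem 3.** Only the distance remains to be proved. Let $u$ and $u'$ first differ at $a$, and let $S$ be the set of slots where their codewords differ. By causality, $S$ has no element before $a$. Suppose that $|S\cap[a,n']|<\delta(n'-a+1)$ for some $n'\in[a,n]$. Then $S$ is $\delta$-sparse for $(a,n')$. Since $\delta<1-5\varepsilon$, Lemma 4 gives a slot $b\in[a,n']$ at which $S$ is $(1-5\varepsilon)$-sparse.

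We first show that the recent bits agree. Otherwise, let $a'\le b$ be the first disagreement within the segment of (3-1). The short part gives $|S\cap[a',b]|\ge(1-\varepsilon)(b-a'+1)$, contrary to the choice of $b$.

Since $a\le b$, some old bit differs. Among the old bits that differ, choose $x_j(r)$ of least score. By Lemma 7, the terms $F_\tau$ in (9) are the same for the two messages. The two codewords $Z_{k,i,r}$ are distinct. Hence, the arrays $Y_\tau$ differ for at least $(1-\varepsilon)|U_j|$ frames $\tau\in U_j$. In each of these frames, the frame code puts at least $(1-\varepsilon)\ell$ slots into $S$. By (3-2),
$$|S\cap V_j|\ge(1-\varepsilon)^3L_j\ell\ge\frac{(1-\varepsilon)^3}{1+\varepsilon}|V_j|\ge(1-4\varepsilon)|V_j| .$$
The interval $V_j$ ends at $b$, so this again contradicts the choice of $b$. $\square$

The score does not depend on the message or on the errors. It therefore also serves as a decoding schedule.

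**Theorem 4** (Exact decoding)**.** *There is a deterministic decoder for $\mathcal C$, running in time $n^{O_\delta(1)}$, with the following property. Suppose it receives the first $n'\le n$ symbols of $\mathcal C(u)$, altered arbitrarily on a set $S$. If $S$ is $1/10$-sparse for $(a,n')$, then its output agrees with $u$ on $[1,a]$.*

**Proof of Theorem 4.** We first describe a procedure that recovers $u_1,\dots,u_b$ whenever $S$ is $0.21$-sparse at $b$.

*Recent bits.* Consider the segment of (3-1), truncated at $b$. Search through its at most $2^{2m}$ inputs for one whose short codeword differs from the received one on a set that is $0.21$-sparse at $b$. The true input qualifies. No other input qualifies, because $0.42<1-\varepsilon$. This recovers the recent bits.

*Frames.* Decode the frame code in every frame $\tau\le B$, using an arbitrary array if decoding fails. A frame is decoded wrongly only if it contains at least $(1-\varepsilon)\ell/2$ errors. By (3-2), for every old $j$, the fraction of wrong frames in $U_j$ is at most
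$$\frac{0.21\,|V_j|}{\tfrac12(1-\varepsilon)\ell\,|U_j|}\le\frac{0.42\,(1+\varepsilon)}{(1-\varepsilon)^2}<0.44 .$$

*Old bits.* Process the old bits in nondecreasing order of score. When $x_j(r)$ is reached, all the bits that determine $F_\tau$ in (9) are known. Removing $F_\tau$ gives $d_j-1$ copies of $Z_{k,i,r}$, with a total fraction of errors below $0.44$. At least one copy has an error fraction below $0.44<(1-\varepsilon)/2$. Decoding each copy by Lemma 5 therefore gives a list that contains the true row.

From this list, select the row whose repeated codeword is closest to the received copies. The true row has relative distance below $0.44$. Every other row has relative distance above $1-\varepsilon-0.44\ge0.55$. Hence, the true row is selected, and we read $x_j(r)$ from it. By induction, all old bits are recovered.

The decoder runs this procedure for every $b\le n'$, returning zeros for any horizon at which it fails. It outputs at position $j$ the majority of the estimates of $u_j$ over $b\in[j,n']$. For $j\le a$, Lemma 4 shows that $S$ fails to be $0.21$-sparse at no more than a fraction $10/21$ of these horizons. The majority is therefore correct. Every step takes time $n^{O_\delta(1)}$. $\square$

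The distance guarantee does not require the depth to be known in advance.

**Corollary 1.** *For every $\delta\in(0,1)$, there is a tree code of infinite depth and distance $\delta$ over a finite alphabet whose $n$-th symbol is computable in deterministic time polynomial in $n$.*

**Proof of Corollary 1.** Choose $\delta_1\in(\delta,1)$ and an integer $\nu\ge3$ with $\delta_1(1-2^{2-\nu})\ge\delta$. We use codes from Theorem 3 of distance $\delta_1$. One runs on $[1,2^\nu]$. For each $e\ge1$, two more run on $[2^e+1,2^{e+\nu}]$. The first is fed the current bits, and the second is fed $u_1,\dots,u_{2^e}$ followed by zeros. Each slot carries at most $2\nu+1$ symbols.

Let two messages first differ at $a\le n$. If $n\le2^\nu$, the initial code gives the required distance on $[a,n]$. Otherwise, choose $e$ with $2^{e+\nu-1}<n\le2^{e+\nu}$. If $a>2^e$, the first code for this $e$ gives the distance. If $a\le2^e$, the inputs of the second code first differ at slot $2^e+a<2^{2-\nu}n$. That code then gives at least $\delta_1(1-2^{2-\nu})n\ge\delta n$ disagreements in $[a,n]$. $\square$

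## 4. Discussion

Both constructions rest on the same asymmetry. The encoder gives a block of scale $k$ the weight $k$, whereas the decoder gives a position of scale $k$ the weight $2k$. Shorter blocks do not disturb the estimate of a position because their gain is lower. Longer blocks have a higher gain, but they contain only older positions, which the decoder has already determined more precisely. The weight $2k_j$ depends on the horizon, so the same measurements play different roles for different horizons. This is why the scales do not need separate channels.

For a signal such as the ECG, $\mathbf x$ would be the stream of coefficients of a short-time transform. The encoder (1) then needs $O(\log n)$ shifts and additions per coefficient during the first $n$ steps. The delay is governed by Definition 1 and not by a preset window.

We have run no simulations, and we do not claim a practical advantage over the method of [1]. The gains in (1) grow polynomially with the lag, so measurements of digitized samples need $O(\log n)$ extra bits. The noise amplification in (7) also grows polynomially, and the sparsity level $\rho(\alpha)$ is not optimized. In Theorems 3 and 4, the alphabet and the exponent of the running time are large constants depending on $\delta$. For $\delta$ close to one, the decoding radius $1/10$ is below half the distance.

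## 5. Conclusions

We showed that block encodings of all dyadic lengths can share a constant number of channels and still be separated in polynomial time. Over the reals, this gives explicit causal compressed sensing at any fixed sampling rate, for a sufficiently small constant sparsity level and with polynomial noise amplification. Over bits, it gives explicit constant-alphabet tree codes of every fixed distance below one, with deterministic polynomial-time decoding from $1/10$-sparse error sets.

## Appendix A. Proof of Lemma 2

Let $T$ be the support of $\mathbf s$, and put $\mathbf e=\mathbf f-\mathbf s$. By the triangle inequality,
$$\|\mathbf f\|_1\ge\|\mathbf s\|_1-\|\mathbf e_T\|_1+\|\mathbf e_{T^c}\|_1,\qquad\|\mathbf W_k\mathbf f-\tilde{\mathbf y}\|_1\ge\|\mathbf W_k\mathbf e\|_1-\|\boldsymbol\xi\|_1 .$$
Comparing the objective at $\mathbf f$ and at $\mathbf s$ gives
$$\|\mathbf e_{T^c}\|_1-\|\mathbf e_T\|_1+3\|\mathbf W_k\mathbf e\|_1\le6\|\boldsymbol\xi\|_1 .$$
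By (4), it follows that $\tfrac23\|\mathbf e_{T^c}\|_1+\|\mathbf W_k\mathbf e\|_1\le6\|\boldsymbol\xi\|_1$. Using (4) again,
$$\|\mathbf e\|_1\le\tfrac43\|\mathbf e_{T^c}\|_1+2\|\mathbf W_k\mathbf e\|_1\le12\|\boldsymbol\xi\|_1 .$$

## Appendix B. Proof of Lemma 4

We use the standard recursion for a queue. Put $Q_0=0$ and $Q_b=\max\{0,\ Q_{b-1}+1_S(b)-\beta\}$. By induction,
$$Q_b=\max_{1\le j\le b+1}\big(|S\cap[j,b]|-\beta(b-j+1)\big).$$
Thus, $S$ is $\beta$-sparse at $b$ exactly when $Q_b=0$.

If $Q_b>0$, then $Q_b-Q_{b-1}=1_S(b)-\beta$. Otherwise, $Q_b-Q_{b-1}\le0\le1_S(b)$. Let $N_0$ be the number of $b\in[a,n]$ with $Q_b>0$. Summing over $[a,n]$ and using $Q_n\ge0$, we obtain
$$\begin{aligned}\beta N_0&\le Q_{a-1}+|S\cap[a,n]|\\&=\max_{1\le j\le a}\big(|S\cap[j,n]|-\beta(a-j)\big)\\&\le\max_{1\le j\le a}\big(\rho(n-j+1)-\beta(a-j)\big)=\rho(n-a+1).\end{aligned}$$

## Appendix C. Proof of Lemmas 5 and 6

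For Lemma 5, bounded values of $m$ are covered by repeating the whole message in every symbol. For large $m$, let $f=\lceil\log m\rceil$. Take a Reed–Solomon code over $\mathbb F_{2^f}$ of length $\lfloor m/f\rfloor$ and dimension $\lceil(\varepsilon/3)\lfloor m/f\rfloor\rceil$. Concatenate it with a code that maps $f$ bits to $f$ symbols of constant size and has relative distance at least $1-\varepsilon/3$. The greedy Gilbert construction finds such an inner code in time $2^{O_\varepsilon(f)}$.

After padding to length $m$, the concatenated code has designed distance at least $(1-\varepsilon/3)^3m\ge(1-\varepsilon)m$ and encodes at least $\varepsilon m/6$ bits. Generalized minimum distance decoding [16] corrects, in polynomial time, any number of errors below half the designed distance. Taking $\lceil6/\varepsilon\rceil$ parallel copies gives $G_m$.

For Lemma 6, put $c=\lceil3/\varepsilon\rceil$. Consider the code whose symbol at time $\tau$ is $\bigoplus_{j\le\tau}u_jg_{\tau-j}$, with $g_0,\dots,g_{m-1}$ independent and uniform in $\{0,1\}^c$. By linearity and shift invariance, it suffices to bound the weights of the codewords of inputs of length $L\le m$ with $u_1=1$.

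For such an input, the $L$ output symbols are independent and uniform. More than $\varepsilon L$ of them vanish with probability at most $2^L2^{-c\varepsilon L}\le2^{-2L}$. There are $2^{L-1}$ such inputs, so the total failure probability is at most $\sum_{L\ge1}2^{-L-1}<1$. Hence, a suitable sequence $g_0,\dots,g_{m-1}$ exists. Testing all sequences against all inputs takes time $2^{O(cm)}$.
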